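# A SHORT CONSISTENCY PROOF FOR PRESMOOTHED FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ferraty, González-Manteiga, Martínez-Calvo, and Vieu (2012) proved that their presmoothed principal components estimator of a functional slope is almost surely consistent. We give a short, self-contained proof of this theorem. It rests on a deterministic inequality written in the empirical eigenbasis, and it needs neither perturbation bounds for eigenfunctions nor exponential inequalities. The same argument removes all conditions on the spacing of the eigenvalues and weakens the assumptions on moments and tuning parameters.

**Key words and phrases:** Almost sure consistency, functional linear regression, functional principal components analysis (FPCA), presmoothing, spectral regularization.

## 1. Introduction

Regressing a scalar on a curve leads to an ill-posed problem, because the covariance operator of the curve has no bounded inverse. A common remedy is to invert the empirical operator on its leading eigenspaces only. Consistency is then usually proved by showing that a growing number of empirical eigenfunctions are close to their population counterparts. Our purpose is to show that this step can be left out.

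Let $H$ be a real, separable, infinite-dimensional Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe independent copies $(X_i,Y_i)$ of a pair satisfying

$$Y=m(X)+\epsilon=\langle\theta,X\rangle+\epsilon. \tag{1.1}$$

Here $\theta\in H$ is unknown, $X$ and $\epsilon$ are centered and square integrable, and $E(\epsilon X)=0$. Independence of $\epsilon$ and $X$ is not assumed.

Cardot, Ferraty, and Sarda (1999) established almost sure consistency of the FPCA estimator of $\theta$. Ferraty et al. (2012) added a small constant to the retained eigenvalues, interpreted this as presmoothing, and extended the consistency result in their Theorem 2. That is the theorem we prove here. Both papers compare eigenfunctions one at a time, and so their assumptions involve reciprocal eigenvalue gaps.

Later work on the estimation error has largely kept this approach. Hörmann and Kidziński (2015) obtained consistency in probability under fourth moments. They dispensed with distinct eigenvalues for prediction, but not for estimation. The almost sure results of Ruiz-Medina and Álvarez-Liébana (2018) for autoregression also involve gaps, and Wahl (2018, Proposition 5) bounded the estimation error through the distance between empirical and population projectors.

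Our starting point is instead the theory of regularization. Splitting the error into bias and propagated noise, bounding a spectral filter, and concluding by density are classical devices there (see Engl, Hanke, and Neubauer (1996), and Plato and Vainikko (1990) for approximated operators). The closest statistical work in method is that of Bauer, Pereverzev, and Rosasco (2007), who applied filter bounds to an empirical covariance operator (see also Dicker, Foster, and Hsu (2016) and Mollenhauer, Mücke, and Sullivan (2022)). These authors aim at rates, for which they use smoothness conditions on the target and exponential concentration. For model (1.1), Hall and Horowitz (2007) treated the untruncated ridge estimator without spacing conditions. Cardot, Mas, and Sarda (2007) considered general filters, including a truncated ridge, and analysed them by perturbation theory.

The observation used here is that truncation and presmoothing act through a single random number, the smallest denominator in the estimator. Taking this number as the regularization parameter gives an error bound in which no population eigenfunction or eigenvalue appears. What remains is a strong law that follows from a variance computation.

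Section 2 fixes the notation and recalls the theorem of Ferraty et al. (2012). Section 3 states a stronger version and derives the conditional errors from the same decomposition. Section 4 compares the proofs. The Appendix contains all the arguments; the consistency proof consists of Sections A.1 and A.3.

## 2. The Model and the Presmoothed Estimator

For $x\in H$, put

$$\Gamma x=E(\langle X,x\rangle X),\qquad \Gamma_nx=\frac1n\sum_{i=1}^n\langle X_i,x\rangle X_i,\qquad \Delta_nx=\frac1n\sum_{i=1}^n\langle X_i,x\rangle Y_i .$$

As in Section 2 of Ferraty et al. (2012), $\theta$ is identified by the condition $\mathrm{Ker}(\Gamma)=\{0\}$. The operators $\Gamma$ and $\Gamma_n$ are compact, self-adjoint, and positive. They therefore have orthonormal eigenbases $\{v_j\}$ and $\{\hat v_j\}$, with nonincreasing eigenvalues $\lambda_j$ and $\hat\lambda_j$ that tend to zero. Ties may be broken arbitrarily. We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_{H'}$ for the norm of the dual space.

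Throughout, $k_n\le n$ are positive integers with $k_n\to\infty$, and $\alpha_n\ge0$ satisfies $\alpha_n\to0$. The presmoothed estimator is

$$\hat\theta_{k_n}^{\alpha_n}=\sum_{j=1}^{k_n}\frac{\Delta_n\hat v_j}{\hat\lambda_j+\alpha_n}\,\hat v_j,\qquad \hat m_{k_n}^{\alpha_n}=\langle\hat\theta_{k_n}^{\alpha_n},\cdot\rangle . \tag{2.1}$$

We set it to zero if a denominator vanishes. The choice $\alpha_n=0$ gives the standard FPCA estimator $\hat\theta_{k_n}$.

Theorem 2 of Ferraty et al. (2012) states that $\|\hat m_{k_n}^{\alpha_n}-m\|_{H'}\to0$ a.s. under the following hypotheses.

(H.1) $\lambda_1>\lambda_2>\dots>0$, and $\hat\lambda_1>\dots>\hat\lambda_{k_n}>0$ a.s.

(H.2) $\|X\|\le c_1$ a.s.

(H.3) $E|\epsilon|^l<l!\,c_2$ for some constant $c_2$ and all $l\ge1$.

(H.4) $n\lambda_{k_n}^4/\log n\to\infty$ and $n\lambda_{k_n}^2/\{(\sum_{j\le k_n}a_j)^2\log n\}\to\infty$, where $a_j=2\sqrt2/\min_{l\ne j}|\lambda_l-\lambda_j|$.

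(H.5) $\lambda_{k_n}^2/\alpha_n\to\infty$.

## 3. Error Bounds via the Empirical Eigenbasis

Set

$$\rho_n=\hat\lambda_{k_n}+\alpha_n,\qquad U_n=\frac1n\sum_{i=1}^n\epsilon_iX_i,\qquad \eta_n=\frac{(\log n)^2}{\sqrt n}.$$

We show in Section A.1 that, for every sample with $\rho_n>0$ and every $u\in H$,

$$\|\hat\theta_{k_n}^{\alpha_n}-\theta\|\le\|\theta-\Gamma_nu\|+\rho_n\|u\|+\frac{\|U_n\|}{\rho_n}. \tag{3.1}$$

The first term can be made small because $\Gamma$ has dense range. The other two vanish if $\rho_n$ tends to zero more slowly than $\|U_n\|$.

### 3.1. Consistency

Two assumptions suffice.

(C.1) $E\|X\|^4<\infty$ and $E(\epsilon^2\|X\|^2)<\infty$.

(C.2) $\lambda_{k_n}+\alpha_n\ge c\,\eta_n$ for some $c>0$ and all large $n$.

**Theorem 1.** *Under (C.1) and (C.2), and in particular under (H.1)–(H.5),*

$$\|\hat m_{k_n}^{\alpha_n}-m\|_{H'}=\|\hat\theta_{k_n}^{\alpha_n}-\theta\|\to0\quad a.s.$$

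**Remark 1.** Hypotheses (H.1), (H.5), and the second half of (H.4) are never used. Up to logarithms, (C.2) allows $\lambda_{k_n}$ to be of order $n^{-1/2}$, while (H.4) stops at $n^{-1/4}$. Since $\alpha_n=0$ is permitted, the theorem also covers the standard FPCA estimator.

**Remark 2.** The exceptional null set in the proof does not depend on $k_n$ or $\alpha_n$, so both may be chosen from the data. The proof gives consistency for any choice such that, almost surely, $\rho_n\to0$ and $\liminf\rho_n/\eta_n>0$. Note that $\rho_n$ is observable.

**Remark 3.** If $\mathrm{Ker}(\Gamma)\neq\{0\}$, then $X$ is almost surely orthogonal to this kernel. Replacing $\theta$ by its projection onto the closure of the range of $\Gamma$ leaves the data unchanged, and the same proof shows that (2.1) converges to that projection.

### 3.2. Conditional errors

The decomposition behind (3.1) also gives the comparison with $\hat\theta_{k_n}$ studied in Theorem 3 of Ferraty et al. (2012). The computation is essentially theirs, and Theorem 1 does not depend on it. We need the following condition, which is implicit in their equation (A.10).

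(C.3) $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)=\sigma^2$.

Let $E_{\mathcal X^n}$ denote expectation given $X_1,\dots,X_n$, and take $k_n$ and $\alpha_n$ nonrandom. Define

$$\begin{aligned}
D_n^{\rm est}&=E_{\mathcal X^n}\|\theta-\hat\theta_{k_n}^{\alpha_n}\|^2-E_{\mathcal X^n}\|\theta-\hat\theta_{k_n}\|^2,\\
D_n^{\rm pred}&=E_{\mathcal X^{n+1}}(Y_{n+1}-\langle X_{n+1},\hat\theta_{k_n}^{\alpha_n}\rangle)^2-E_{\mathcal X^{n+1}}(Y_{n+1}-\langle X_{n+1},\hat\theta_{k_n}\rangle)^2,
\end{aligned}$$

and

$$\hat R=\sum_{j>k_n}\langle\theta,\hat v_j\rangle\hat v_j,\qquad \hat T^{\alpha}=\sum_{j=1}^{k_n}\frac{\langle\theta,\hat v_j\rangle}{\hat\lambda_j+\alpha}\hat v_j .$$

**Theorem 2.** *Assume (C.3) and $\hat\lambda_{k_n}>0$. There are random $\kappa_1,\kappa_2,\kappa_3\in[(1+\alpha_n/\hat\lambda_{k_n})^{-2},1]$ such that, with $x=X_{n+1}$,*

$$D_n^{\rm est}=-2\kappa_1\alpha_n\frac{\sigma^2}{n}\sum_{j=1}^{k_n}\frac1{\hat\lambda_j^2}+\kappa_2\alpha_n^2\|\hat T^0\|^2, \tag{3.2}$$

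$$D_n^{\rm pred}=-2\kappa_3\alpha_n\frac{\sigma^2}{n}\sum_{j=1}^{k_n}\frac{\langle x,\hat v_j\rangle^2}{\hat\lambda_j^2}+2\alpha_n\langle x,\hat R\rangle\langle x,\hat T^{\alpha_n}\rangle+\alpha_n^2\langle x,\hat T^{\alpha_n}\rangle^2. \tag{3.3}$$

*In particular, each $\kappa_i$ tends to 1 a.s. if $\alpha_n/\hat\lambda_{k_n}\to0$ a.s.*

**Remark 4.** Ferraty et al. (2012) print these expansions with $\hat T^0$ throughout and with one common factor $1+o_{a.s.}(1)$ in place of the $\kappa_i$. We keep the terms separate because they can cancel, and the common factor can then fail.

For example, let $\{e_j\}$ be an orthonormal basis, and let $X$ take each of the values $\pm e_j$ with probability $2^{-j-1}$. Take $\theta=e_1$, $\alpha_n=2\sigma^2/n>0$, and $k_n\to\infty$ with $2^{-k_n}\ge n^{-1/4}$ for large $n$. The operator $\Gamma_n$ is diagonal in $\{e_j\}$. By Lemmas A.1 and A.2, almost surely $\alpha_n/\hat\lambda_{k_n}\to0$, and eventually $\hat v_1=\pm e_1$ and $\hat R=0$. For the infinitely many large $n$ with $X_{n+1}=e_1$, the expression (3.3) with $\kappa_3=1$ and $\hat T^0$ equals zero. However, $D_n^{\rm pred}=-\alpha_n^3/\{2\hat\lambda_1(\hat\lambda_1+\alpha_n)^2\}\neq0$.

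## 4. Comments

The original consistency proof introduces a truncated population parameter and an auxiliary operator that pairs population eigenvalues with empirical eigenfunctions. It compares the resulting inverses using eigenfunction perturbation estimates from Cardot, Ferraty, and Sarda (1999). It then bounds moments of every order, applies the inequality of Yurinskii (1976), and sums several tail probabilities.

In the present proof, inequality (3.1) replaces all the operator comparisons, and one second moment calculation replaces the tail bounds. The only link between the two spectral decompositions is the elementary bound $|\hat\lambda_{k_n}-\lambda_{k_n}|\le\|\Gamma_n-\Gamma\|_\infty$. Compared with the spectral filter analyses cited in Section 1, the free vector $u$ takes the place of a smoothness condition, and no concentration inequality is needed. The individual tools are classical; our contribution is the reduction of the theorem to them.

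## Appendix

Apart from the spectral theorem for compact self-adjoint operators and basic facts on Hilbert spaces and expectations, everything used below is proved below.

### A.1. Proof of Theorem 1

We first prove (3.1). Suppose $\rho_n>0$. Let $G$ be the operator with $G\hat v_j=(\hat\lambda_j+\alpha_n)^{-1}\hat v_j$ for $j\le k_n$ and $G\hat v_j=0$ for $j>k_n$, and let $B=I-G\Gamma_n$. By (1.1), $\Delta_n=\langle\Gamma_n\theta+U_n,\cdot\rangle$. Hence $\hat\theta_{k_n}^{\alpha_n}=G(\Gamma_n\theta+U_n)$, that is,

$$\theta-\hat\theta_{k_n}^{\alpha_n}=B\theta-GU_n. \tag{A.1}$$

The operators $G$, $B$, and $B\Gamma_n$ are diagonal in the basis $\{\hat v_j\}$, with the following nonnegative eigenvalues.

| Operator | $j\le k_n$ | $j>k_n$ | Norm at most |
|---|---|---|---|
| $G$ | $1/(\hat\lambda_j+\alpha_n)$ | $0$ | $1/\rho_n$ |
| $B$ | $\alpha_n/(\hat\lambda_j+\alpha_n)$ | $1$ | $1$ |
| $B\Gamma_n$ | $\alpha_n\hat\lambda_j/(\hat\lambda_j+\alpha_n)\le\alpha_n$ | $\hat\lambda_j\le\hat\lambda_{k_n}$ | $\rho_n$ |

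Substituting $B\theta=B(\theta-\Gamma_nu)+B\Gamma_nu$ in (A.1) and taking norms gives (3.1).

Now apply Lemma A.1 to $\epsilon_iX_i$ in $H$, and to $\langle X_i,\cdot\rangle X_i-\Gamma$ in the space of Hilbert–Schmidt operators. Both sequences are centered. They are square integrable by (C.1), since $\langle X,\cdot\rangle X$ has Hilbert–Schmidt norm $\|X\|^2$. That norm dominates the operator norm, so with probability one

$$\|U_n\|=o(\eta_n)\qquad\text{and}\qquad\|\Gamma_n-\Gamma\|_\infty=o(\eta_n). \tag{A.2}$$

Fix an outcome for which (A.2) holds. Lemma A.2 gives $\rho_n=\lambda_{k_n}+\alpha_n+o(\eta_n)$. Thus $\rho_n\to0$ and, by (C.2), $\rho_n\ge c\,\eta_n/2>0$ for large $n$. The last two terms of (3.1) therefore tend to zero, and

$$\limsup_{n\to\infty}\|\hat\theta_{k_n}^{\alpha_n}-\theta\|\le\|\theta-\Gamma u\|\qquad\text{for every }u\in H.$$

The range of $\Gamma$ is dense, because its orthogonal complement is $\mathrm{Ker}(\Gamma)=\{0\}$. The infimum of the right side over $u$ is thus zero, which proves the convergence. The two norms in the statement agree because $\|\langle x,\cdot\rangle\|_{H'}=\|x\|$.

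Finally, (H.2) and $E\epsilon^2<\infty$ imply (C.1). The first half of (H.4) gives $\lambda_{k_n}\ge n^{-1/4}\ge\eta_n$ for large $n$, and hence (C.2). ∎

### A.2. Proof of Theorem 2

By (C.3), given $X_1,\dots,X_{n}$, the vector $U_n$ is centered with covariance operator $\sigma^2\Gamma_n/n$. The coordinates $\langle GU_n,\hat v_j\rangle$, $j\le k_n$, are therefore conditionally centered and uncorrelated, with variances $\sigma^2w_j/n$, where $w_j=\hat\lambda_j/(\hat\lambda_j+\alpha_n)^2$.

Moreover, $B\theta=\hat R+\alpha_n\hat T^{\alpha_n}$, and the two summands are orthogonal. Since $(X_{n+1},\epsilon_{n+1})$ is independent of the sample, (A.1) yields

$$E_{\mathcal X^n}\|\theta-\hat\theta_{k_n}^{\alpha_n}\|^2=\|\hat R\|^2+\alpha_n^2\|\hat T^{\alpha_n}\|^2+\frac{\sigma^2}n\sum_{j=1}^{k_n}w_j,$$

$$E_{\mathcal X^{n+1}}(Y_{n+1}-\langle x,\hat\theta_{k_n}^{\alpha_n}\rangle)^2=\sigma^2+\langle x,\hat R+\alpha_n\hat T^{\alpha_n}\rangle^2+\frac{\sigma^2}n\sum_{j=1}^{k_n}w_j\langle x,\hat v_j\rangle^2 .$$

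Subtract the same identities with $\alpha_n=0$. With $t_j=\alpha_n/\hat\lambda_j\le\alpha_n/\hat\lambda_{k_n}$, we have

$$w_j-\frac1{\hat\lambda_j}=-\frac{2\alpha_n}{\hat\lambda_j^2}\cdot\frac{1+t_j/2}{(1+t_j)^2},\qquad \langle\hat T^{\alpha_n},\hat v_j\rangle^2=\langle\hat T^0,\hat v_j\rangle^2\cdot\frac1{(1+t_j)^2}.$$

In both formulas the last factor lies in $[(1+\alpha_n/\hat\lambda_{k_n})^{-2},1]$. Any average of such factors with nonnegative weights lies in the same interval, so summing over $j$ gives (3.2) and (3.3). ∎

### A.3. Technical lemmas

Both lemmas are classical. The first uses the dyadic argument of Rademacher (1922) and Menchoff (1923), and the second is the inequality of Weyl (1912).

**Lemma A.1.** *Let $Z_1,Z_2,\dots$ be independent, identically distributed, centered elements of a separable Hilbert space, with $s^2=E\|Z_1\|^2<\infty$. Then $\|n^{-1}\sum_{i=1}^nZ_i\|=o(\eta_n)$ a.s.*

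**Proof.** Fix $r\ge1$. For each $l=0,\dots,r-1$, partition $\{1,\dots,2^r\}$ into consecutive blocks of length $2^l$. Let $Q_r$ be the sum of $\|\sum_{i\in J}Z_i\|^2$ over all blocks $J$ of these $r$ partitions.

Since $E\langle Z_i,Z_j\rangle=0$ for $i\ne j$, we have $EQ_r=r2^rs^2$. The nonnegative series $\sum_rQ_r/(r^32^r)$ then has finite expectation, so $Q_r=o(r^32^r)$ a.s.

If $2^{r-1}\le n<2^r$, the binary expansion of $n$ splits $\{1,\dots,n\}$ into at most $r$ of these blocks, taken in order of decreasing length. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{i=1}^nZ_i\Big\|^2\le rQ_r=o(r^42^r)=o\big(n(\log n)^4\big)\quad\text{a.s.}\qquad∎$$

**Lemma A.2.** *For every $k$, $|\hat\lambda_k-\lambda_k|\le\|\Gamma_n-\Gamma\|_\infty$.*

**Proof.** The span of $v_1,\dots,v_k$ has dimension $k$, so it contains a unit vector $x$ orthogonal to $\hat v_1,\dots,\hat v_{k-1}$. Then

$$\lambda_k\le\langle\Gamma x,x\rangle\le\langle\Gamma_nx,x\rangle+\|\Gamma_n-\Gamma\|_\infty\le\hat\lambda_k+\|\Gamma_n-\Gamma\|_\infty .$$

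Exchanging the roles of $\Gamma$ and $\Gamma_n$ gives the other inequality. ∎
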